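# Metric-valued regression without moments: a necessary and sufficient condition

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when a mapping between separable metric spaces $\mathcal X$ and $\mathcal Y$ can be learned from noisy examples under an unbounded metric loss. Earlier guarantees at this generality require the labels to have a finite first moment. We give an efficient algorithm whose excess risk vanishes almost surely under a strictly weaker condition, *boundedness in regret*, which allows the Bayes risk to be infinite. The condition is also necessary, one distribution at a time. If it fails, every distance-based learner has infinite excess risk at all sample sizes for some equivalent metric on $\mathcal X$. We further characterize the learnable families of distributions. These results answer a question of Tsir Cohen and Kontorovich in the agnostic setting. The lower bound uses a random embedding that preserves the topology while making distinct instances statistically alike.

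## 1 Introduction

Many prediction tasks measure error by a distance between labels. Examples are the discrete metric in classification, absolute deviation in regression, and edit distances for structured outputs. When this distance is bounded, a learner may neglect rare instances. When it is unbounded, rare instances can dominate the risk, and some assumption on the distribution is unavoidable. This paper identifies the assumption.

Let $(\mathcal X,\rho)$ and $(\mathcal Y,\ell)$ be separable metric spaces. From $n$ independent examples with law $P$ on $\mathcal X\times\mathcal Y$, a learner builds a predictor $f_n:\mathcal X\to\mathcal Y$. The risk of a predictor is $R(f)=\mathbb E\,\ell(f(X),Y)$, and its infimum over measurable $f$ is the Bayes risk $R^*$.

Tsir Cohen and Kontorovich (2022) showed that their algorithm MedNet achieves $R(f_n)\to R^*$ almost surely if $P$ is *bounded in expectation* (BIE), meaning that $\mathbb E\,\ell(y_0,Y)<\infty$ for some label $y_0$. They asked for a condition that is both necessary and sufficient. For the question to have content, something must be hidden from the learner, which could otherwise have near-optimal predictors built in. We treat two versions. In the first, $P$ is fixed and the metric on $\mathcal X$ varies. In the second, $P$ ranges over a family.

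**Our contribution.** We measure performance by the *regret*
$$\Delta(f):=\sup_{f'}\ \mathbb E\big[\ell(f(X),Y)-\ell(f'(X),Y)\big]\in[0,\infty],$$
where $f'$ ranges over predictors with $\sup_x\ell(f(x),f'(x))<\infty$. Each integrand is bounded, so the definition needs no moments. If $R^*<\infty$, the regret is the usual excess risk $R(f)-R^*$. We call $P$ *bounded in regret* (BIR) if a constant predictor has finite regret.

We prove that BIR is necessary and sufficient in the first version of the problem. It is strictly weaker than BIE, and the two agree when $R^*<\infty$. For the second version, we prove that any positive chance of finite regret can be converted into strong consistency. For dominated families with finite Bayes risks, this gives an explicit criterion: BIE must hold relative to one of countably many fixed predictors.

**Related work.** Hanneke, Kontorovich, Sabato and Weiss (2021) obtained universally consistent classification in all separable metric spaces. Györfi and Weiss (2021) did so with Voronoi cells around random prototypes, and also handled integrable real labels. Our algorithm combines their partition with the truncated medoids of MedNet. Györfi, Humbert and Le Bars (2026) study a related combination for Fréchet regression.

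Hanneke (2021) and Blanchard, Cosson and Hanneke (2022) showed that learning all targets under unbounded loss requires the instances to take finitely many values. Blanchard and Jaillet (2023) treat online regression under an integrability condition that reduces to BIE for iid data and metric loss. They dispense with it when the instances take finitely many values. Their results also cover dependent data and powers of metrics, which we do not consider.

The closest work is by Tsir Cohen, Hanneke and Kontorovich (2026). They show by an example that $R^*<\infty$ is insufficient, characterize realizable learning of compactly parameterized classes, and leave the agnostic case open. Like theirs, our upper bound first localizes the prediction and then solves a bounded problem. Our lower bound follows theirs in accumulating losses over infinitely many unseen regions. The new difficulty is that we cannot design the labels, since the distribution is given and arbitrary.

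Subtracting a reference loss to avoid moment assumptions goes back to Huber (1967). Schötz (2022) uses it for Fréchet means. Christmann, Van Messem and Steinwart (2009) use it to prove consistency of kernel methods with heavy-tailed real labels, which anticipates our sufficiency result when $\mathcal Y=\mathbb R$. Section 8.2 uses the metric median of Nemirovski and Yudin (1983) and Hsu and Sabato (2016).

## 2 Main results and overview of techniques

A learner is *distance-based* if its prediction at $x$ is a fixed Borel function of the training labels and of the pairwise distances among $x,X_1,\dots,X_n$. Such a learner can be run on any instance space. Nearest-neighbor rules, prototype rules and MedNet are of this kind when ties are resolved by sample position. Two metrics are *equivalent* if they induce the same topology.

**Theorem 1.** *Let $(\mathcal Y,\ell)$ be a separable metric space. There is a distance-based learner, AnchorMed, such that for every separable metric space $(\mathcal X,\rho)$ and every Borel distribution $P$ on $\mathcal X\times\mathcal Y$, the following are equivalent.*

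- *(a) $P$ is BIR.*
- *(b) Under every metric equivalent to $\rho$, AnchorMed satisfies $\Delta(f_n)\to0$ almost surely.*
- *(c) There is a distance-based learner, possibly tailored to $P$, which under every metric equivalent to $\rho$ has finite regret with positive probability at some sample size.*

*If $R^*<\infty$, then $\Delta(f)=R(f)-R^*$ for all $f$, and (a) is equivalent to BIE.*

The implication (a)$\Rightarrow$(b) contains the main theorem of Tsir Cohen and Kontorovich (2022). It also covers noise with arbitrarily heavy tails: by Lemma 4, BIR holds whenever the conditional upper quartile of $\ell(y_0,Y)$ given $X$ is integrable. For example, let $Y$ be an integrable real function of $X$ plus independent Cauchy noise. Every predictor then has infinite risk, yet the regret of AnchorMed tends to zero.

Necessity follows from a lower bound against unrestricted learners. Let $H$ be the Hilbert space of square-summable sequences, and let $hP$ denote the law of $(h(X),Y)$.

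**Theorem 2.** *Suppose that $P$ is not BIR.*

- *(i) For every learner on $H$, there is a topological embedding $h:\mathcal X\to H$ such that, under $hP$, its regret is almost surely infinite at every sample size.*
- *(ii) If $\mathcal X=\mathbb R^d$, the same holds for every learner on $\mathbb R^d$, with $h$ a homeomorphism of $\mathbb R^d$.*

Thus, on $\mathbb R^d$, the BIR distributions form the largest learnable family that is invariant under continuous changes of coordinates. The next theorem concerns families with no such invariance. A family is *dominated* if all its members are absolutely continuous with respect to one probability measure.

**Theorem 3.** *For any family $\mathcal P$ of distributions on $\mathcal X\times\mathcal Y$, the following are equivalent.*

- *(a) Some learner has $\Delta(f_n)\to0$ almost surely for every $P\in\mathcal P$.*
- *(b) Some learner has $\Delta(f_n)\to0$ in probability for every $P\in\mathcal P$.*
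- *(c) There are countably many learners such that, for every $P\in\mathcal P$, one of them has finite regret with positive probability at some sample size.*

*If $\mathcal P$ is dominated and all its members have finite Bayes risk, these are also equivalent to:*

- *(d) There are predictors $g_1,g_2,\dots$ such that every $P\in\mathcal P$ has $\mathbb E\,\ell(g_k(X),Y)<\infty$ for some $k$.*

To illustrate, let $X$ be Cauchy. The family $Y=aX$, $a\in\mathbb R$, is learnable, because one example reveals $a$. Now add independent standard Gaussian noise. The family becomes dominated, and since $\mathbb E|X|=\infty$, a predictor has finite risk for at most one slope. Hence a set of slopes is learnable exactly when it is countable.

Tsir Cohen and Kontorovich conjectured that MedNet is consistent in the noiseless case $Y=X$. It is not: its predictors have finite range, and therefore infinite risk.

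The upper bounds start from a predictor $g$, the *anchor*, and optimize over bounded modifications of it. The empirical improvement converges to $\Delta(g)$ even when that is infinite. This lets us discard bad anchors although all risks may be infinite.

For the lower bound, we find infinitely many shells in $\mathcal X$. On each shell it is costly to predict near $y_0$ throughout, and also costly to predict far from $y_0$ throughout. A random embedding gives all points of a shell nearly the same law, so the learner cannot treat them differently.

**Open problem.** Criterion (c) of Theorem 3 applies to every family, but it refers to learners. Criterion (d) does not, but the noiseless linear example shows that it needs domination. Is there a criterion of the latter kind for all families?

## 3 Definitions and notation

We write $\mu$ for the $\mathcal X$-marginal of $P$, and $S_n=(X_j,Y_j)_{j\le n}$ for the start of an iid sequence with law $P$. Predictors are Borel maps. A learner $A$ is a sequence of Borel maps $(\mathcal X\times\mathcal Y)^n\times\mathcal X\to\mathcal Y$, and its output is $A(S_n)$. The Voronoi partition of a list of prototypes assigns each point to its nearest prototype, with ties going to the lowest index.

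Fix $y_0\in\mathcal Y$, which we identify with the constant predictor. Fix also a dense sequence $y_1,y_2,\dots$ in which every term recurs infinitely often. An anchor $g$ determines the *candidates* $a_0=g$ and, for $i\ge1$,
$$a_i(x)=\begin{cases}y_i&\text{if }\ell(y_i,g(x))\le i,\\ g(x)&\text{otherwise.}\end{cases}$$
For each $x$ we have $\ell(a_i(x),g(x))\le i$, and the labels $a_i(x)$ are dense in $\mathcal Y$.

## 4 Pointwise regret

Let $\kappa_x$ be a regular conditional law of $Y$ given $X=x$. We take it on the completion of $\mathcal Y$, where it is guaranteed to exist. For $y\in\mathcal Y$ put
$$\zeta(x,y)=\int[\ell(y,z)-\ell(y_0,z)]\,\kappa_x(dz),\qquad \delta(x,y)=\zeta(x,y)-\inf_{y'\in\mathcal Y}\zeta(x,y').$$
Let $p_L(x)=\kappa_x\{z:\ell(y_0,z)>L\}$, and let $q(x)$ be the least positive integer $L$ with $p_L(x)\le1/4$.

**Lemma 4** (proof in Section A.1).

- *(i) For all $L>0$, $\ \zeta(x,y)\ge(1-2p_L(x))\,\ell(y,y_0)-2L$.*
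- *(ii) The function $\delta$ is finite, Borel and $1$-Lipschitz in $y$. It satisfies*
$$\inf_y\delta(x,y)=0,\qquad \delta(x,y_0)\le2q(x),\qquad \delta(x,y)\ge\tfrac12\ell(y,y_0)-2q(x).$$
- *(iii) If $\sup_x\ell(f(x),f'(x))<\infty$, then*
$$\mathbb E[\ell(f(X),Y)-\ell(f'(X),Y)]=\int[\delta(x,f(x))-\delta(x,f'(x))]\,d\mu .$$
- *(iv) Every predictor has $\Delta(f)=\int\delta(x,f(x))\,d\mu$ and $R(f)=R^*+\Delta(f)$.*

Consequently, BIR does not depend on which constant is used, and BIE holds exactly when $P$ is BIR and $R^*<\infty$. By Tonelli's theorem, $\Delta(A(S_n))$ is a random variable.

Given an anchor $g$, define
$$\varphi_i(x)=\delta(x,g(x))-\delta(x,a_i(x)),\qquad \Phi_k=\max_{0\le i\le k}\varphi_i .$$
Part (ii) and the density of the candidates give
$$|\varphi_i|\le i,\qquad 0\le\Phi_k(x)\uparrow\delta(x,g(x))\quad\text{as }k\to\infty.\tag{1}$$

## 5 Metric approximations

The geometry of $\mathcal X$ enters the upper bounds only through the following fact.

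**Lemma 5** (proof in Section A.2). *For every $k\ge1$ and $\eta>0$, there are $C,c>0$ such that the following holds for all $m$. With probability at least $1-Ce^{-cm}$, some map $i:\mathcal X\to\{0,\dots,k\}$, constant on the Voronoi cells of $X_1,\dots,X_m$, satisfies*
$$\int[\Phi_k(x)-\varphi_{i(x)}(x)]\,d\mu\le\eta.$$

## 6 Algorithms and analysis: a single anchor

A *schedule* consists of positive integers $m_n\le n/2$ and $K_n$, for $n\ge2$, such that
$$\frac{m_n}{\ln n}\to\infty,\qquad K_n\to\infty,\qquad \varepsilon_n:=2K_n\sqrt{\frac{m_n(1+\ln(K_n+1))}{n}}\to0.$$
One choice is $m_n=\lfloor\sqrt n\rfloor$ and $K_n=\lceil n^{1/8}\rceil$.

> **Algorithm 1: AnchorMed**
>
> **Input:** sample $S_n$, anchor $g$ (by default $y_0$), and $(m,K)=(m_n,K_n)$.
>
> **Output:** predictor $f_n$ and estimate $\widehat\Delta_n$ of $\Delta(g)$.
>
> 1. Form the Voronoi cells $V_1,\dots,V_m$ of $X_1,\dots,X_m$.
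> 2. For each $v$, let $i_v$ be the least $i\in\{0,\dots,K\}$ minimizing $\sum_{j>m:\,X_j\in V_v}\ell(a_i(X_j),Y_j)$.
> 3. Set $f_n=a_{i_v}$ on $V_v$.
> 4. Set $\widehat\Delta_n=\frac1{n-m}\sum_{j>m}[\ell(g(X_j),Y_j)-\ell(f_n(X_j),Y_j)]$.

For $n\le1$ the algorithm returns $g$ and $0$. It evaluates $O(nm)$ distances in $\mathcal X$ and $O(nK)$ distances in $\mathcal Y$. With the default anchor, it is distance-based.

**Theorem 6.** *Fix any distribution, anchor and schedule.*

- *(i) Almost surely, $\widehat\Delta_n\to\Delta(g)$ in $[0,\infty]$.*
- *(ii) Suppose $\Delta(g)<\infty$. For every $\varepsilon>0$ there are $C,c>0$ such that $\mathbb P[\Delta(f_n)>\varepsilon]\le Ce^{-cm_n}$ for all large $n$. In particular, $\Delta(f_n)\to0$ almost surely.*

*Proof.* Let $\mathcal F_n$ be the set of predictors that agree on each cell with one of $a_0,\dots,a_K$. For $f\in\mathcal F_n$ let
$$\Gamma(f)=\mathbb E[\ell(g(X),Y)-\ell(f(X),Y)],$$
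and let $\widehat\Gamma(f)$ be the corresponding average over the examples $j>m$. Then $\Gamma(f)\le\Delta(g)$. The predictor $f_n$ maximizes $\widehat\Gamma$ over $\mathcal F_n$, and the maximum is $\widehat\Delta_n$.

Condition on the prototypes. The class $\mathcal F_n$ has at most $(K+1)^m$ members, and each $\widehat\Gamma(f)$ averages at least $n/2$ independent terms in $[-K,K]$. By Hoeffding's inequality,
$$\max_{f\in\mathcal F_n}|\widehat\Gamma(f)-\Gamma(f)|\le\varepsilon_n\tag{2}$$
fails with probability at most $2(K+1)^m\exp(-n\varepsilon_n^2/(4K^2))=2e^{-m}$.

Fix a real $\gamma<\Delta(g)$. By (1) and Lemma 4(iv), there are $k$ and $\eta>0$ with $\int\Phi_k\,d\mu\ge\gamma+\eta$. Once $K_n\ge k$, Lemmas 5 and 4(iii) give $\max_{\mathcal F_n}\Gamma\ge\gamma$ with probability at least $1-Ce^{-cm}$. If (2) holds as well, then
$$\gamma-\varepsilon_n\le\widehat\Delta_n\le\Delta(g)+\varepsilon_n,\qquad \Gamma(f_n)\ge\gamma-2\varepsilon_n.$$
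The failure probabilities are summable because $m_n/\ln n\to\infty$. Applying Borel–Cantelli along a sequence $\gamma\uparrow\Delta(g)$ proves (i).

If $\Delta(g)<\infty$, Lemma 4 gives $\Delta(f_n)=\Delta(g)-\Gamma(f_n)$. Taking $\gamma=\Delta(g)-\varepsilon/2$ proves (ii). ∎

## 7 Lower bounds: random embeddings

In this section $P$ is not BIR. The measure $\nu(dx)=\delta(x,y_0)\,\mu(dx)$ is therefore infinite, although it is finite on singletons. For $M>0$ put
$$\mathrm{near}_M(x)=(\delta(x,y_0)-M)_+,\qquad \mathrm{far}_M(x)=(M/2-2q(x))_+ .$$
By Lemma 4(ii),
$$\delta(x,y)\ge\begin{cases}\mathrm{near}_M(x)&\text{if }\ell(y,y_0)\le M,\\ \mathrm{far}_M(x)&\text{if }\ell(y,y_0)>M.\end{cases}\tag{3}$$
Call a Borel set $D$ *contested* if, for some $M$, both $\int_D\mathrm{near}_M\,d\mu$ and $\int_D\mathrm{far}_M\,d\mu$ exceed $1$.

**Lemma 7** (proof in Section A.3). *Let $t:\mathcal X\to[-\infty,\infty]$ be Borel, with $\nu\{s<t<\infty\}=\infty$ for every real $s$. Then there are real numbers $\beta_0=0$ and $\alpha_k=\beta_{k-1}+2<\beta_k$, for $k\ge1$, such that each shell $D_k=\{\alpha_k\le t\le\beta_k\}$ is contested.*

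**Lemma 8** (proof in Section A.4). *Let $D_1,D_2,\dots$ be disjoint contested sets. Let $U_k\supseteq D_k$ be increasing Borel sets with union $\mathcal X$. Let $\xi_1,\xi_2,\dots$ be independent random elements, and let $h$ be a random map from $\mathcal X$ to a separable metric space $\mathcal W$ such that:*

- *(H1) On $U_k$, $h(x)$ is a jointly measurable function of $x,\xi_1,\dots,\xi_k$.*
- *(H2) For all values of $\xi_1,\dots,\xi_{k-1}$ and all $x,x'\in D_k$, the laws of $h(x)$ and $h(x')$ are within $1/4$ in total variation.*

*Then for every learner $A$ on $\mathcal W$ and almost every $h$, almost surely*
$$\Delta\big(A(hS_n)\circ h\big)=\infty\quad\text{for all }n,$$
*where $hS_n=(h(X_j),Y_j)_{j\le n}$.*

*Proof of Theorem 2.* If $h$ is a topological embedding, then $X$ and $h(X)$ generate the same $\sigma$-algebra, so they give the same conditional law of $Y$. By Lemma 4(iv), the regret of a predictor $G$ under $hP$ equals the regret of $G\circ h$ under $P$. It therefore suffices to construct random embeddings that satisfy (H1) and (H2).

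Both constructions use the following observation. If $\mathcal X$ is a subspace of a compact metric space, that space has a point $o$ all of whose neighborhoods have infinite $\nu$-measure. Otherwise a finite subcover would make $\nu$ finite. These measures remain infinite when $o$ is removed.

*(i)* By Urysohn's embedding theorem, we may regard $\mathcal X$ as a subspace of a compact set $Z\subset H$. Translate so that $o=0$, and apply Lemma 7 to $t(x)=-\ln\|x\|$.

Choose continuous $\psi_k:\mathbb R\to[0,1]$ equal to $1$ on $[\alpha_k,\beta_k]$ and to $0$ outside $(\alpha_k-1,\beta_k+1)$. These open intervals are disjoint. Let $\xi_k=(\xi_{k,i})_{i\ge1}$, with all entries independent standard Gaussians, and put $\sigma_k=4e^{-\alpha_k}$. Define $h:Z\to\mathbb R^{\mathbb N}$ by $h(0)=0$ and
$$h(x)=x+\sum_k\sigma_k\,\psi_k(t(x))\,\xi_k\qquad(x\ne0).$$

Property (H1) holds with $U_k=\{x\in\mathcal X:t(x)\le\beta_k+1\text{ or }x=0\}$.

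For $x\in D_k$ we have $h(x)=x+\sigma_k\xi_k$. Two points of $D_k$ satisfy $\|x-x'\|\le2e^{-\alpha_k}=\sigma_k/2$. The relative entropy between the laws of their images is thus $\|x-x'\|^2/(2\sigma_k^2)\le1/8$. Pinsker's inequality gives (H2).

Almost surely, $h$ is continuous for the product topology. Away from $0$, the sum is locally finite. As $x\to0$, the index of its one possibly nonzero term tends to infinity. Since $\sum_k\sigma_k<\infty$, almost surely $\sigma_k\xi_{k,i}\to0$ as $k\to\infty$ for every $i$. This gives continuity at $0$.

Almost surely, $h$ is also injective. By the strong law, simultaneously for all $k,l$,
$$\frac1N\sum_{i\le N}\xi_{k,i}\xi_{l,i}\to\mathbf 1\{k=l\}.$$
If $h(x)=h(x')$, then $x-x'$ is a finite combination $\sum_kc_k\xi_k$. The mean square of its first $N$ coordinates tends to $\sum_kc_k^2$. It also tends to $0$, because $x-x'\in H$. Hence every $c_k$ vanishes and $x=x'$.

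Since $Z$ is compact, $h$ is almost surely an embedding. Compose it with the fixed embedding $v\mapsto(2^{-i}\arctan v_i)_i$ of $\mathbb R^{\mathbb N}$ into $H$. This preserves (H1) and (H2), and proves (i).

*(ii)* Find $o$ in the one-point compactification of $\mathbb R^d$. If $o=\infty$, let $t(x)=\ln|x|$. Otherwise take $o$ as the origin and let $t(x)=-\ln|x|$. Use the coordinates $(t,u)=(t(x),x/|x|)$ on $\mathbb R^d\setminus\{0\}$.

Suppose first that $d\ge2$, and apply Lemma 7. Let $\theta_k$ be continuous and nondecreasing, equal to $0$ up to $\alpha_k-1$ and to $1$ from $\alpha_k$ on. Let $\tau_k$ be uniform on $[0,4(\beta_k-\alpha_k)]$. Let $\Lambda_k$ be a measurably chosen skew-symmetric logarithm of a uniformly random rotation. Take all of these independent, and put $\xi_k=(\tau_k,\Lambda_k)$. Define $h(0)=0$ and
$$h(t,u)=\Big(t+\sum_k\theta_k(t)\tau_k,\ \ \cdots e^{\theta_2(t)\Lambda_2}e^{\theta_1(t)\Lambda_1}u\Big).$$
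The sum and the product are locally finite. The first coordinate is an increasing homeomorphism of $\mathbb R$, and the second applies a rotation that depends continuously on $t$. Hence $h$ is a homeomorphism of $\mathbb R^d$.

Property (H1) holds with $U_k$ defined as before. For (H2), fix $\xi_1,\dots,\xi_{k-1}$ and let $x\in D_k$. The second coordinate of $h(x)$ is uniform on the sphere and independent of the first. The first is uniform on an interval of length $4(\beta_k-\alpha_k)$, which shifts by at most $\beta_k-\alpha_k$ as $x$ varies in $D_k$. This proves (H2).

If $d=1$, one of the two half-lines satisfies the hypothesis of Lemma 7 by itself. Choose the shells inside it, by applying the lemma with $t$ replaced by $-\infty$ on the other half-line. Then use the same map without rotations. ∎

*Proof of Theorem 1.* Regret does not depend on which equivalent metric is used, so Theorem 6 with $g=y_0$ gives (a)$\Rightarrow$(b). Clearly (b) implies (c).

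Suppose that (a) fails, and let $A$ be distance-based. Run $A$ on $H$ and take $h$ from Theorem 2(i). The metric $\rho'(x,x')=\|h(x)-h(x')\|$ is equivalent to $\rho$. Under $\rho'$ the learner outputs $A(hS_n)\circ h$, whose regret is almost surely infinite for every $n$. So (c) fails. The final assertion follows from Lemma 4(iv). ∎

## 8 Extensions

### 8.1 Arbitrary families: choosing the anchor

In Theorem 3, the implications (a)$\Rightarrow$(b)$\Rightarrow$(c) are immediate. We prove (c)$\Rightarrow$(a).

List pairs $(A_k,n_k)$, $k\ge1$, so that every combination of a given learner and a sample size appears infinitely often. Cut the odd-indexed examples into consecutive blocks of lengths $n_1,n_2,\dots$. Let $g_k$ be the output of $A_k$ on block $k$.

> **Algorithm 2: anchor selection**
>
> 1. For each block $k$ completed by time $n$, run AnchorMed with anchor $g_k$ on the even-indexed examples. Call its outputs $f_{n,k}$ and $\widehat\Delta_{n,k}$.
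> 2. Return $f_{n,k}$ for the least $k$ minimizing $k+\widehat\Delta_{n,k}$. If no block is complete, return $y_0$.

Fix $P\in\mathcal P$. The events $\{\Delta(g_k)<\infty\}$ are independent, and infinitely many of them have the same positive probability. So almost surely $\Delta(g_{k_*})<\infty$ for some $k_*$.

Condition on the odd-indexed examples. Almost surely, the convergence statements of Theorem 6 hold for all the anchors $g_k$ at once. Eventually, the minimum in step 2 is at most $B=k_*+\Delta(g_{k_*})+1$. The estimates are nonnegative, since the anchor is itself a candidate, so the selected index is eventually at most $B$.

Among these finitely many indices, each one with $\Delta(g_k)=\infty$ has $\widehat\Delta_{n,k}\to\infty$, and is selected only finitely often. Each of the others has $\Delta(f_{n,k})\to0$. The regret of the output therefore tends to zero. ∎

### 8.2 Dominated families: countably many fixed anchors

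Condition (d) of Theorem 3 implies (c), using learners that ignore the data. For the converse, let a probability measure $\lambda$ dominate $\mathcal P$, and assume that all Bayes risks are finite.

For each $n$, fix a countable algebra generating the Borel sets of $(\mathcal X\times\mathcal Y)^n$. Consider a learner $A$ from (c), a sample size $n$, and a set $B$ in this algebra with $\lambda^n(B)>0$. Put $Q=\lambda^n(\cdot\mid B)$. Let $r(x)$ be the least positive integer $r$ for which some $y_i$ satisfies
$$Q\{s:\ell(A(s)(x),y_i)\le r\}\ge1/2,$$
and let $g_{A,n,B}(x)$ be the first such $y_i$. This defines countably many Borel predictors.

Fix $P\in\mathcal P$. By (c) and Lemma 4(iv), there are $A$, $n$ and $C<\infty$ such that
$$E=\{s:R(A(s))\le C\}$$
has positive $P^n$-measure. By domination, $\lambda^n(E)>0$. Choose $B$ in the algebra with $\lambda^n(E\triangle B)\le\lambda^n(E)/5$. Then $\lambda^n(B)>0$ and $Q(E)\ge3/4$. Write $g=g_{A,n,B}$ and
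$$u(x,y)=\int_E\ell(A(s)(x),y)\,Q(ds).$$
By Tonelli's theorem, $\int u\,dP\le C$.

Consider $(x,y)$ with $u=u(x,y)<\infty$. By Markov's inequality, $A(s)(x)$ lies within $8u$ of $y$ with $Q$-probability at least $3/4-1/8=5/8$. Taking $y_i$ within distance $1$ of $y$ shows that $r(x)\le8u+2$. Also, $A(s)(x)$ lies within $r(x)$ of $g(x)$ with $Q$-probability at least $1/2$.

The two events intersect, so $\ell(g(x),y)\le16u+2$. Thus $R(g)\le16C+2$. This proves (d) and completes the proof of Theorem 3. ∎

### 8.3 Distributions with unbounded regret

When BIR fails, AnchorMed still becomes nearly optimal on all but a vanishing fraction of the instances.

**Theorem 9** (proof in Section A.5). *For every distribution $P$ and every $\varepsilon>0$, AnchorMed with anchor $y_0$ satisfies $\mu\{x:\delta(x,f_n(x))>\varepsilon\}\to0$ almost surely.*

### 8.4 Optimal confidence

Every subexponential failure probability is attainable under BIR. An exponential one is unattainable even under BIE.

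**Theorem 10** (proof in Section A.6).

- *(i) For every positive sequence $r_n=o(n)$, there is a schedule with the following property. For all BIR distributions and all $\varepsilon>0$, AnchorMed has $\mathbb P[\Delta(f_n)>\varepsilon]\le e^{-r_n}$ for all large $n$.*
- *(ii) Let $\mathcal X$ be infinite and $\mathcal Y$ unbounded. There is a BIE distribution under which $\mathbb P[\Delta(f_n)\ge1]=e^{-o(n)}$ for every learner that is consistent in probability on all BIE distributions.*

## A Auxiliary proofs

### A.1 Proof of Lemma 4

The integrand defining $\zeta$ is bounded in absolute value by $\ell(y,y_0)$. It is at least $\ell(y,y_0)-2L$ when $\ell(y_0,z)\le L$. Integrating gives (i).

Taking $L=q(x)$ gives $\zeta(x,y)\ge\frac12\ell(y,y_0)-2q(x)$. Since $\zeta(x,y_0)=0$, the infimum of $\zeta(x,\cdot)$ lies in $[-2q(x),0]$. The function $\zeta$ is Borel in $x$ and $1$-Lipschitz in $y$. It is therefore jointly Borel, and its infimum may be taken over the $y_i$. This proves (ii). Part (iii) follows by conditioning the bounded integrand on $X$.

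By (iii), $\Delta(f)\le\int\delta(x,f(x))\,d\mu$. For the reverse inequality, use $f$ as the anchor. Let $f'(x)$ be the first of $a_0(x),\dots,a_k(x)$ that minimizes $\delta(x,\cdot)$ among them. Then (iii) gives $\Delta(f)\ge\int\Phi_k\,d\mu$. Now apply monotone convergence and (1), which uses only (ii).

Finally, let $b(x)=\inf_i\int\ell(y_i,z)\,\kappa_x(dz)\in[0,\infty]$. For each $x$, the integral $\int\ell(y,z)\,\kappa_x(dz)$ is finite either for all $y$ or for none. In both cases it equals $b(x)+\delta(x,y)$. Hence $R(f)=\int b\,d\mu+\Delta(f)$. Predicting the first $y_i$ with $\delta(x,y_i)<\varepsilon$ shows that $\inf_f\Delta(f)=0$. Therefore $R^*=\int b\,d\mu$. ∎

### A.2 Proof of Lemma 5

Bounded Lipschitz functions are dense in $L^1(\mu)$. So for some $\Lambda>0$, there are $\Lambda$-Lipschitz functions $\psi_0,\dots,\psi_k:\mathcal X\to[-k,k]$ with $\sum_{i\le k}\|\varphi_i-\psi_i\|_1\le\eta/4$.

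Put $r=\eta/(16\Lambda)$. By separability, finitely many balls of radius $r$, each of positive measure, cover all but $\eta/(8k)$ of the mass. With probability at least $1-Ce^{-cm}$, each of these balls contains a prototype. Every covered point is then within $2r$ of its nearest prototype.

On the cell of $X_v$, let $i(x)$ be an index maximizing $\psi_i(X_v)$. The difference $\max_i\psi_i(x)-\psi_{i(x)}(x)$ is at most $4\Lambda r=\eta/4$ at covered points, and at most $2k$ elsewhere. Its integral is thus at most $\eta/2$. Replacing $\psi$ by $\varphi$ adds at most $2\cdot\eta/4$. ∎

### A.3 Proof of Lemma 7

Given $\alpha_k$, the set $T=\{\alpha_k\le t<\infty\}$ has $\nu(T)=\infty$, and so $\mu(T)>0$. Since $\mathrm{far}_M\uparrow\infty$ pointwise, we can fix $M$ with $\int_T\mathrm{far}_M\,d\mu>1$. For this $M$,
$$\int_T\mathrm{near}_M\,d\mu\ge\nu(T)-M=\infty.$$
By monotone convergence, both integrals still exceed $1$ over $\{\alpha_k\le t\le\beta_k\}$ when $\beta_k$ is large enough. ∎

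### A.4 Proof of Lemma 8

Fix $n$ and a deterministic sample $s$ of size $n$. Its instances lie in some $U_{k_0}$, so $G=A(hs)$ depends only on $\xi_1,\dots,\xi_{k_0}$. For $k>k_0$, the quantity
$$Z_k=\int_{D_k}\delta(x,G(h(x)))\,d\mu$$
is a measurable function of $\xi_1,\dots,\xi_k$.

Condition on $\xi_1,\dots,\xi_{k-1}$. Let $M$ witness that $D_k$ is contested, and fix a point $x'\in D_k$. The two sets
$$\{z\in\mathcal W:\ell(G(z),y_0)\le M\},\qquad\{z\in\mathcal W:\ell(G(z),y_0)>M\}$$
are now deterministic. One of them, say $E$, contains $h(x')$ with probability at least $1/2$. By (H2), $\mathbb P[h(x)\in E]\ge1/4$ for every $x\in D_k$.

Take $\mathrm{near}_M$ if $E$ is the first set, and $\mathrm{far}_M$ if it is the second. Truncating this function and scaling it down gives a function $w\ge0$ below it with $\int_{D_k}w\,d\mu=1$. By (3),
$$Z_k\ge\int_{D_k}w(x)\,\mathbf 1\{h(x)\in E\}\,d\mu .$$
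The right side lies in $[0,1]$ and has conditional mean at least $1/4$. Consequently,
$$\mathbb P[Z_k\ge1/8\mid\xi_1,\dots,\xi_{k-1}]\ge1/8.$$

The probability that $N$ given consecutive $Z_k$ all fall below $1/8$ is therefore at most $(7/8)^N$. Almost surely, $Z_k\ge1/8$ infinitely often, and so $\Delta(G\circ h)\ge\sum_{k>k_0}Z_k=\infty$.

This holds for every $s$, and the regret is jointly measurable in $s$ and $(\xi_k)$. Fubini's theorem and a countable intersection over $n$ finish the proof. ∎

### A.5 Proof of Theorem 9

Fix $\varepsilon,\eta>0$. Choose $L>0$ with $\mathbb P[\ell(y_0,Y)>L]\le\eta$. Put $M=4L+2$ and $\Phi(x)=\delta(x,y_0)$. By (1) and dominated convergence, there is a $k$ such that $w=(\min(\Phi,M)-\Phi_k)_+$ satisfies
$$\int w\,d\mu\le\varepsilon\eta,\qquad\text{and also}\qquad \mu\{\Phi-\Phi_k>\varepsilon\}\le\eta.$$

Almost surely, for all large $n$, we have $K_n\ge k$, inequality (2) holds, and Lemma 5 supplies a map with error at most $\varepsilon\eta$. Consider such an $n$, and put
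$$u(x)=\Phi(x)-\delta(x,f_n(x))=-\zeta(x,f_n(x)).$$
Let $W$ be any union of cells, and let $i(\cdot)\le K_n$ be constant on cells. Replacing $f_n(x)$ by $a_{i(x)}(x)$ on $W$ gives a member of $\mathcal F_n$. So (2) implies
$$\int_W[\varphi_{i(x)}(x)-u(x)]\,d\mu\le2\varepsilon_n.\tag{4}$$

Discard the null cells and two further kinds of cell:

- Those with $\int_Vp_L\,d\mu>\mu(V)/4$. Their total mass is at most $4\eta$.
- Those with $\int_Vu\,d\mu<-\mu(V)$. By (4) with $i\equiv0$, their total mass is at most $2\varepsilon_n$.

On a remaining cell, $f_n$ is a constant $y$. Averaging Lemma 4(i) over the cell gives $\frac12\ell(y,y_0)-2L\le1$, that is, $\ell(y,y_0)\le M$.

Now let $W$ be the union of the remaining cells. On $W$ we have $u\le\min(\Phi,M)\le\Phi_k+w$. By (4), applied to the map from Lemma 5, the nonnegative function $\Phi_k+w-u$ has integral at most $2\varepsilon\eta+2\varepsilon_n$ over $W$. Markov's inequality gives
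$$\mu\{x\in W:\Phi_k(x)-u(x)>\varepsilon\}\le2\eta+2\varepsilon_n/\varepsilon.$$
Since $\delta(x,f_n(x))=(\Phi-\Phi_k)(x)+(\Phi_k-u)(x)$, almost surely
$$\limsup_n\mu\{x:\delta(x,f_n(x))>2\varepsilon\}\le7\eta.$$
Let $\eta\downarrow0$ along a sequence. ∎

### A.6 Proof of Theorem 10

For (i), choose $m_n=o(n)$ with $m_n/(r_n+\ln n)\to\infty$. Let $K_n\to\infty$ slowly enough that $\varepsilon_n\to0$, and apply Theorem 6(ii).

For (ii), choose distinct instances $x_1,x_2,\dots$ and labels $z_k$ with $M_k=\ell(y_0,z_k)\ge4^k$. Under $P$, the instance $x_k$ has mass $2^{-k}$. Its label is $z_k$ with probability $1/M_k$, and $y_0$ otherwise. Then $\mathbb E\,\ell(y_0,Y)=1$, and
$$\delta(x_k,y)\ge\zeta(x_k,y)\ge(1-2/M_k)\,\ell(y,y_0)\ge\tfrac12\ell(y,y_0).$$

Fix $k\ge2$, and let $P_k$ be $P$ conditioned on $(X,Y)\ne(x_k,y_0)$. This distribution is BIE, and under it $x_k$ is an atom whose label is always $z_k$. For all large $n$, a consistent learner therefore has $\ell(f_n(x_k),y_0)\ge M_k/2$ with $P_k^n$-probability at least $1/2$. On this event, its regret under $P$ is at least $2^{-k}M_k/4\ge1$.

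Since $P^n\ge(1-2^{-k})^nP_k^n$ as measures,
$$\liminf_n\frac1n\ln P^n[\Delta(f_n)\ge1]\ge\ln(1-2^{-k}).$$
Let $k\to\infty$. ∎

## References

- M. Blanchard, R. Cosson and S. Hanneke (2022). Universal online learning with unbounded losses: memory is all you need. *ALT*.
- M. Blanchard and P. Jaillet (2023). Universal regression with adversarial responses. *Annals of Statistics*. arXiv:2203.05067.
- A. Christmann, A. Van Messem and I. Steinwart (2009). On consistency and robustness properties of support vector machines for heavy-tailed distributions. *Statistics and Its Interface*.
- L. Györfi, P. Humbert and B. Le Bars (2026). Metric space valued Fréchet regression. Preprint, cited from memory.
- L. Györfi and R. Weiss (2021). Universal consistency and rates of convergence of multiclass prototype algorithms in metric spaces. *JMLR*. arXiv:2010.00636.
- S. Hanneke (2021). Learning whenever learning is possible: universal learning under general stochastic processes. *JMLR*.
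- S. Hanneke, A. Kontorovich, S. Sabato and R. Weiss (2021). Universal Bayes consistency in metric spaces. *Annals of Statistics*.
- D. Hsu and S. Sabato (2016). Loss minimization and parameter estimation with heavy tails. *JMLR*.
- P. J. Huber (1967). The behavior of maximum likelihood estimates under nonstandard conditions. *Fifth Berkeley Symposium*.
- A. Nemirovski and D. Yudin (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.
- C. Schötz (2022). Strong laws of large numbers for generalizations of Fréchet mean sets. *Statistics*. arXiv:2012.12762.
- D. Tsir Cohen, S. Hanneke and A. Kontorovich (2026). Realizable Bayes-consistency for general metric losses. *ICML*. arXiv:2605.03823.
- D. Tsir Cohen and A. Kontorovich (2022). Metric-valued regression. arXiv:2202.03045. Published as Learning with metric losses, *COLT*.
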